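# Reliable Solution for a 1D Quasilinear Elliptic Equation: A Short Convergence Proof by Nodal Exactness

Claude

*Autonomous unpublished manuscript*

Chleboun studied the maximization of local averages of the solution of $-(a(u)u')'=f$ on an interval, over a set of uniformly positive, equi-Lipschitz coefficients $a$. Assuming unique solvability of the Galerkin equations, he proved that finite element maximizers converge, along a subsequence, to a true maximizer. A short, self-contained proof is given here, without that assumption. It rests on the fact that, for linear elements with exact integration and a coefficient depending on $u$ alone, the Galerkin solution is the nodal interpolant of the true solution. The existence of maximizers and the sensitivity formula are also reproved.

*Key Words:* reliable solution; worst scenario; quasilinear elliptic equation; Kirchhoff transformation; nodal exactness.

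## 1. INTRODUCTION: MAXIMIZATION PROBLEM

When the conductivity of a heated rod is known only within bounds, one asks which admissible conductivity makes selected parts of the rod hottest. In Hlaváček's terminology [6], this is the search for a *reliable solution*. We treat the problem in the setting of Chleboun [2].

Let $\Omega=(0,1)$, let $\Gamma_1$ be $\{0\}$ or $\{0,1\}$, and put $V=\{v\in H^1(\Omega): v|_{\Gamma_1}=0\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the supremum norm on $\overline\Omega$ or $\mathbb R$. Since $\|v\|_\infty\le\|v'\|_0$ on $V$, the norm $\|v'\|_0$ is equivalent there to the $H^1$-norm.

Given a constant $\bar u$ and $\ell\in V^*$, the state problem is to find $u\in\bar u+V$ with

$$(a(u)u',v')=\ell(v)\qquad\forall v\in V.\tag{1.1}$$

Here $\ell$ collects the source $f\in V^*$ and, if $\Gamma_1=\{0\}$, the flux prescribed at $x=1$.

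Fix constants $0<m\le\bar m$, $C_L>0$, and $T_{\rm l}<T_{\rm r}$. Let $\mathcal U$ be the set of $C_L$-Lipschitz functions $a\colon\mathbb R\to[m,\bar m]$ that are constant on $(-\infty,T_{\rm l}]$ and on $[T_{\rm r},\infty)$. By the Arzelà–Ascoli theorem, $\mathcal U$ is compact in the supremum norm. Two given functions $a_{\min}\le a_{\max}$ from $\mathcal U$ determine the admissible set

$$\mathcal U_{\rm ad}=\{a\in\mathcal U: a_{\min}\le a\le a_{\max}\}.$$

For intervals $G_1,\dots,G_J\subset\Omega$ of positive length, put

$$\Phi_j(v)=\frac1{|G_j|}\int_{G_j}v\,\mathrm dx,\qquad \Phi(v)=\max_j\Phi_j(v),\qquad \Psi(a)=\Phi(u_a),$$

where $u_a$ solves (1.1). Note that $|\Phi(v)-\Phi(w)|\le\|v-w\|_\infty$. The Maximization Problem is to

$$\text{maximize }\Psi\text{ over }\mathcal U_{\rm ad}.\tag{1.2}$$

We take the main theorem of [2] to be its convergence theorem, [2, Theorem 3.3]. It is contained in Theorem 3.2 below, together with the existence results [2, Theorems 2.2 and 3.2]. The other principal result, the sensitivity formula [2, Theorem 4.1], is Theorem 4.1 below.

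In [2] the Kirchhoff transformation is applied to (1.1) but regarded as unavailable for the Galerkin equations (see the proof of Theorem 3.2 there). These are handled by the general methods of [6, 9]. Brouwer's theorem gives discrete solutions, whose uniqueness is proved for small data and afterwards assumed. A weak limit of discrete states is extracted and identified, and an energy estimate makes the convergence strong. The continuity of the discrete cost and the final passage to the limit are referred to [6].

Our point is that the transformation solves the Galerkin equations too. The discrete state is simply the interpolant of $u_a$ (Theorem 3.1), so its convergence follows from the triangle inequality. The fixed point theorem, the smallness conditions, the weak limits, and the energy estimates all drop out. No result of the cited works is assumed.

Several ingredients are borrowed. Lemma 2.1 and the idea of subtracting two Kirchhoff identities come from [2]. The closing compactness argument is the usual one of [6]; its general form was revisited by Harasim [5]. Nodal exactness for linear one-dimensional problems is classical, see Tong [11] and Hlaváček and Křížek [8]. A related idea underlies the finite volume fluxes of [4]. For coefficients $a(x,u)$, discrete uniqueness can fail [1], and Pollock and Zhu [10] prove it when the solution varies little on each element. Theorem 3.1 is elementary and may have been noticed before, but we know of no earlier use of it for (1.2). We were unable to consult the later treatments [3, 7].

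## 2. KIRCHHOFF TRANSFORMATION

Let $\mathcal A\supset\mathcal U$ be the set of bounded Lipschitz functions on $\mathbb R$ with positive infimum. For any continuous function $a$, put

$$K_a(t)=\int_{\bar u}^t a(s)\,\mathrm ds .$$

By the Riesz representation theorem, there is exactly one $z\in V$ with

$$(z',v')=\ell(v)\qquad\forall v\in V.\tag{2.1}$$

It does not depend on $a$.

LEMMA 2.1. *For $a\in\mathcal A$, problem* (1.1) *has exactly one solution $u_a$, and*

$$K_a(u_a)=z,\qquad u_a'=z'/a(u_a).\tag{2.2}$$

*Proof.* The function $K_a$ is a $C^1$-diffeomorphism of $\mathbb R$ with $K_a(\bar u)=0$. By the chain rule, $w\mapsto K_a(w)$ maps $\bar u+V$ bijectively onto $V$, and

$$(a(w)w',v')-\ell(v)=\big((K_a(w)-z)',v'\big)\qquad\forall w\in\bar u+V,\ v\in V.\tag{2.3}$$

The right-hand side vanishes for all $v\in V$ if and only if $K_a(w)=z$, as the choice $v=K_a(w)-z$ shows. Differentiation gives the second formula in (2.2). ∎

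LEMMA 2.2. *For $a,b\in\mathcal A$ and $x\in\overline\Omega$, there is a number $\xi(x)$ between $u_a(x)$ and $u_b(x)$ such that*

$$u_b(x)-u_a(x)=-\frac{K_{b-a}(u_a(x))}{b(\xi(x))}.\tag{2.4}$$

*If $a$ is fixed and $\|b-a\|_\infty\to0$, then $u_b\to u_a$ uniformly and in $H^1(\Omega)$.*

*Proof.* Subtracting $K_b(u_a)$ from both sides of $K_b(u_b)=K_a(u_a)$ gives

$$K_b(u_b)-K_b(u_a)=-K_{b-a}(u_a).$$

The mean value theorem for $K_b$ yields (2.4).

The numerator in (2.4) is at most $\|b-a\|_\infty\|u_a-\bar u\|_\infty$ in modulus, and the denominator is eventually at least $\frac12\inf a$. Hence $u_b\to u_a$ uniformly. As $a$ is Lipschitz and $b\to a$ uniformly, also $1/b(u_b)\to1/a(u_a)$ uniformly. Multiplying by $z'\in L^2(\Omega)$, we obtain $u_b'\to u_a'$ in $L^2(\Omega)$ from (2.2). ∎

## 3. APPROXIMATION

Divide $\Omega$ into elements of length $h$, and let $V_h$ consist of the functions in $V$ that are linear on each element. The Galerkin problem is to find $w\in\bar u+V_h$ with

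$$(a(w)w',v_h')=\ell(v_h)\qquad\forall v_h\in V_h.\tag{3.1}$$

Let $I_hv$ be the piecewise linear nodal interpolant of $v\in H^1(\Omega)$. Its slope on an element is the mean of $v'$ over that element. Thus

$$(I_hv)'=P_hv',\tag{3.2}$$

where $P_h$ is the orthogonal projection of $L^2(\Omega)$ onto the piecewise constant functions. As $h\to0$, we have $P_h\varphi\to\varphi$ in $L^2(\Omega)$ for every $\varphi\in L^2(\Omega)$. This follows from uniform continuity if $\varphi\in C(\overline\Omega)$, and in general from density and $\|P_h\|\le1$.

THEOREM 3.1. *For every $a\in\mathcal A$ and every $h$, problem* (3.1) *has exactly one solution, namely*

$$u_a^h=I_hu_a.$$

*Proof.* Let $w\in\bar u+V_h$ and $e=K_a(w)-z\in V$. For $v_h\in V_h$, the derivative $v_h'$ is piecewise constant, so (2.3) and (3.2) give

$$(a(w)w',v_h')-\ell(v_h)=(e',v_h')=((I_he)',v_h').$$

Since $I_he\in V_h$, this vanishes for all $v_h$ if and only if $I_he=0$. That means $K_a(w)=z=K_a(u_a)$ at every node. As $K_a$ is injective, this is equivalent to $w=I_hu_a$, and $I_hu_a$ does belong to $\bar u+V_h$. ∎

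To discretize the coefficient, take $M\ge2$ points $T_{\rm l}=T_1<\dots<T_M=T_{\rm r}$ with equal spacing $\delta_M$. Let $\mathcal U_{\rm ad}^M$ be the set of $a\in\mathcal U$ that are linear on each $[T_i,T_{i+1}]$ and satisfy

$$a_{\min}(T_i)\le a(T_i)\le a_{\max}(T_i),\qquad i=1,\dots,M.$$

With $\Psi^h(a)=\Phi(u_a^h)$, the Approximate Maximization Problem is to

$$\text{maximize }\Psi^h\text{ over }\mathcal U_{\rm ad}^M.\tag{3.3}$$

For $a\in\mathcal U_{\rm ad}$, let $\Pi_Ma$ be its piecewise linear interpolant at the points $T_i$, extended by constants. Its slopes are difference quotients of $a$, so it is $C_L$-Lipschitz. Two members of $\mathcal U$ that agree at all $T_i$ differ by at most $C_L\delta_M$. Therefore

$$\Pi_Ma\in\mathcal U_{\rm ad}^M,\qquad\|\Pi_Ma-a\|_\infty\le C_L\delta_M.\tag{3.4}$$

We can now prove the main theorem.

THEOREM 3.2. *Problems* (1.2) *and* (3.3) *have solutions. Let $h_n\to0$ and $M_n\to\infty$, and let $a_n$ be any solution of* (3.3) *with $h=h_n$, $M=M_n$. Then there is a solution $a^0$ of* (1.2) *such that, along a subsequence,*

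$$\|a_n-a^0\|_\infty\to0,\qquad u_{a_n}^{h_n}\to u_{a^0}\ \text{ in }H^1(\Omega),\qquad \Psi^{h_n}(a_n)\to\Psi(a^0).$$

*Proof.* The sets $\mathcal U_{\rm ad}$ and $\mathcal U_{\rm ad}^M$ are closed in the compact set $\mathcal U$, and they contain $a_{\min}$ and $\Pi_Ma_{\min}$, respectively. The functionals $\Psi(a)=\Phi(u_a)$ and $\Psi^h(a)=\Phi(I_hu_a)$ are continuous by Lemma 2.2. Hence both maxima are attained.

Suppose that $b_n\to b$ in $\mathcal U$. By Theorem 3.1, (3.2), and Lemma 2.2,

$$\|(u_{b_n}^{h_n}-u_b)'\|_0=\|P_{h_n}u_{b_n}'-u_b'\|_0\le\|u_{b_n}'-u_b'\|_0+\|P_{h_n}u_b'-u_b'\|_0\to0.$$

Since $u_{b_n}^{h_n}-u_b\in V$, it follows that

$$u_{b_n}^{h_n}\to u_b\ \text{ in }H^1(\Omega),\qquad\Psi^{h_n}(b_n)\to\Psi(b).\tag{3.5}$$

By compactness, pass to a subsequence with $a_n\to a^0$ in $\mathcal U$. Then (3.5) gives the other two asserted limits.

Every $t\in[T_{\rm l},T_{\rm r}]$ is a limit of points $t_n$, with $t_n$ in the $n$th coefficient grid. Letting $n\to\infty$ in $a_{\min}(t_n)\le a_n(t_n)\le a_{\max}(t_n)$ shows that $a^0\in\mathcal U_{\rm ad}$. Finally, for any $a\in\mathcal U_{\rm ad}$, (3.4), (3.5), and the maximality of $a_n$ yield

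$$\Psi(a)=\lim_n\Psi^{h_n}(\Pi_{M_n}a)\le\lim_n\Psi^{h_n}(a_n)=\Psi(a^0).$$

Thus $a^0$ solves (1.2). ∎

*Remark 3.1.* It is mentioned in [2] that the approximation theory does not require constant Dirichlet data. The same is true here. Suppose that $\Gamma_1=\{0,1\}$, $u(0)=\bar u$, and $u(1)=\bar u_1$. Seek the states in $p+V$ and $p+V_h$, where $p$ is the linear function with these end values, and replace $z$ by

$$z_a(x)=z(x)+xK_a(\bar u_1).$$

Since $(1,v')=0$ on $V$, the function $z_a$ satisfies the identity (2.1). Moreover, $K_a$ maps $p+V$ bijectively onto $z_a+V$. So Lemma 2.1 and Theorem 3.1 keep their proofs. The numerator in (2.4) acquires the term $-xK_{b-a}(\bar u_1)$. This term and $z_b'-z_a'$ tend to zero uniformly as $b\to a$. Hence the continuity statement of Lemma 2.2 persists, and the proof of Theorem 3.2 is unchanged. ∎

*Remark 3.2.* Theorem 3.1 also gives a rate for the maximal values. With $\gamma=\min_j|G_j|$,

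$$\Big|\max_{\mathcal U_{\rm ad}^M}\Psi^h-\max_{\mathcal U_{\rm ad}}\Psi\Big|\le\frac{\|z'\|_0}{m\sqrt\gamma}\,h+\frac{C_L\|z\|_\infty}{m^2}\,\delta_M .$$

Indeed, for $a\in\mathcal U$ the error $u_a-u_a^h$ vanishes at the nodes, so

$$\|u_a-u_a^h\|_0\le h\|u_a'-P_hu_a'\|_0\le h\|z'\|_0/m.$$

By the Cauchy–Schwarz inequality, the first term therefore bounds $|\Psi^h-\Psi|$ on $\mathcal U$. Next, (2.4) and $m|u_a-\bar u|\le|z|$ show that $\Psi$ is Lipschitz on $\mathcal U$ with constant $\|z\|_\infty/m^2$. Lastly, each member of either admissible set lies within $C_L\delta_M$ of the other set. One direction is (3.4). For the other, $a\in\mathcal U_{\rm ad}^M$ agrees at all $T_i$ with $\min\{a_{\max},\max\{a_{\min},a\}\}\in\mathcal U_{\rm ad}$. ∎

## 4. SENSITIVITY ANALYSIS

Identity (2.4) is an exact formula for difference quotients, so the Gâteaux derivative can be read off from it.

THEOREM 4.1. *Let $a\in\mathcal U$, and let $d$ be a bounded Lipschitz function on $\mathbb R$. As $\tau\to0$, the quotient $(u_{a+\tau d}-u_a)/\tau$ converges uniformly on $\overline\Omega$ to*

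$$\dot u(x)=-\frac1{a(u_a(x))}\int_{\bar u}^{u_a(x)}d(t)\,\mathrm dt,\tag{4.1}$$

*and $\dot u\in H^1(\Omega)$.*

*Proof.* For small $\tau\ne0$ we have $a+\tau d\ge m/2$, and (2.4) becomes

$$\frac{u_{a+\tau d}-u_a}{\tau}=-\frac{K_d(u_a)}{a(\xi_\tau)+\tau d(\xi_\tau)},$$

with $\xi_\tau$ between $u_a$ and $u_{a+\tau d}$. By Lemma 2.2, $\xi_\tau\to u_a$ uniformly. The denominator thus tends uniformly to $a(u_a)\ge m$, which proves (4.1). The function $-K_d/a$ is Lipschitz on the bounded range of $u_a$, so its composition $\dot u$ with $u_a$ lies in $H^1(\Omega)$. ∎

Each $\Phi_j$ is linear and continuous in the supremum norm. Hence the derivative of $\Phi_j(u_{a+\tau d})$ at $\tau=0$ is $\Phi_j(\dot u)$, which is the cost sensitivity formula [2, (4.5)].

## 5. NUMERICAL EXAMPLE

The following instance of Theorem 3.1 can be checked by hand.

*Example 5.1.* Let $\Gamma_1=\{0\}$, $\bar u=0$, and $\ell(v)=24v(1)$. Let $a(t)=1+t$ on $[0,6]$, extended by constants. Then $z=24x$ and $u_a=\sqrt{1+48x}-1$.

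For $h=1/2$, the interpolant $w=I_hu_a$ has nodal values $0,4,6$. Its slopes on the two elements are $8$ and $4$, and the means of $a(w)$ there are $3$ and $6$. The mean flux is $24$ on both elements, so $(a(w)w',v_h')=24v_h(1)$ for all $v_h\in V_h$, which is (3.1).

The uniqueness criterion of [10], designed for the wider class $a(x,u)$, would require nodal increments smaller than $2$ here. Theorem 3.1 gives uniqueness without such a restriction.
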